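# The number of tangential derivatives needed by gradient-enhanced physics-informed neural networks for elliptic interface problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-enhanced physics-informed neural networks (PINNs) for elliptic interface problems penalize tangential derivatives of the jump residuals, so that the loss controls the error in $H^2$. On an interface $\Gamma\subset\mathbb R^d$ one might expect to need $d-1$ directional derivatives of the flux residual. We prove that about $\sqrt{2d}$ are necessary and sufficient. The exact number is the least $k$ with $k(k+1)/2\ge d_\Gamma$, where $d_\Gamma=d-1$ if $\Gamma$ is parallelizable and $d_\Gamma=d$ otherwise. For every $k\ge3$ we also determine the strongest Sobolev norm that $k$ derivatives can control. The main ingredient is a sharp existence theorem for bracket-generating vector fields of prescribed step on closed hypersurfaces. It extends a known theorem for parallelizable manifolds to cases, such as even-dimensional spheres, in which the fields must become linearly dependent. We also obtain $H^2$ convergence rates for the Lipschitz regularized loss and illustrate the results on spheres.

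**Keywords:** Elliptic interface problems; Neural networks; Gradient enhancement; Hörmander's condition; Convex integration.

## 1. Introduction

Physics-informed neural networks (PINNs) [1] solve a partial differential equation by minimizing its residuals at sampled points. They need no mesh, which makes them attractive for complicated geometries and high dimensions. Their error analysis rests on a stability estimate, which bounds the distance to the solution by the loss.

In an elliptic interface problem, the solution and its normal flux have prescribed jumps across a hypersurface $\Gamma$. The usual PINN approach takes one network on each side and penalizes both jump conditions. Wu, Zhu, Tang and Lu [2] studied its convergence in $H^2$. They combined the regularization of Shin, Darbon and Karniadakis [3] with a gradient enhancement motivated by [4], in which tangential derivatives of the boundary and jump residuals enter the loss. For $d=2,3$ they differentiate the flux residual in $d-1$ directions, obtained by adding coordinate derivatives over an atlas.

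The choice of surface penalty is known to matter. An $L^2$ boundary penalty controls the error only in $H^{1/2}$ [5], and the recent analysis of the plain interface loss in [6] gives $L^2$ error bounds. Stronger norms are reached in [7, 8] by discretizing fractional trace norms, which couple pairs of sample points. Other works build the boundary or jump conditions into the architecture [9, 10]. Gradient enhancement keeps both the pointwise form of the loss and the standard architecture.

However, it does not seem to have been asked how many derivatives this enhancement needs. The question is already nontrivial for a sphere in $\mathbb R^3$. Any two tangent fields on it are dependent somewhere, so two derivatives never control the $H^1(\Gamma)$ norm of the flux residual. On the other hand, elliptic regularity requires only the $H^{1/2}(\Gamma)$ norm. By subelliptic theory [11, 12, 13], half a derivative is also gained along the Lie brackets of the chosen fields. The problem is therefore to find the fewest vector fields whose brackets of a given length span every tangent space of $\Gamma$.

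The closest geometric results concern linearly independent fields. Martínez-Aguinaga and del Pino [14] proved an $h$-principle for constant-rank distributions of step two. Martínez-Aguinaga [15] treated every step and showed that parallelizable manifolds carry distributions of maximal growth of each rank at least three, answering a question of Kazarian and Shapiro [16] for those ranks. These results do not apply to an even-dimensional sphere, whose tangent bundle has no proper nonzero subbundle. For fields of varying rank, Agrachev, Boscain and Sigalotti [17] constructed pairs of step two on all closed orientable surfaces.

In this paper we solve the geometric problem on every closed hypersurface, for all steps when $k\ge3$ and for step two without restriction. Our contributions are the following.

- We find the least number of flux derivatives for which the loss is $H^2$-stable, for every interface in every dimension. For each $k\ge 3$ we find the best Sobolev exponent attainable with $k$ derivatives.
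- We give an explicit random choice of about $2\sqrt d$ directions that is almost surely $H^2$-stable.
- We show that a small Lipschitz regularized loss guarantees the rate $(\log m/m)^{1/d}$ in $H^2$, for sample sizes of order $m$, exactly when the fields and their first brackets span. The directions obtained in [2] from the stereographic atlas of the sphere never have this property.

Our construction uses Gromov's convex integration [18], with explicit corrugations of the kind found in [19]. As in [14, 15], its flexibility comes from having at least two fields that can be rotated into each other. To handle varying rank, we build formal solutions from quotients of a nilpotent group, and we use Lazard's elimination method [20] to find a rotation that preserves the span of all the brackets at once.

Sections 2 and 3 fix the notation and the loss. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs. Section 7 lists what remains open.

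## 2. Preliminaries

### 2.1. Notations

Throughout, $d\ge2$ and $n=d-1$. We write $\|\cdot\|_{\sigma,E}$ for the norm of $H^\sigma(E)$ and $[v]_E$ for the Lipschitz constant of $v$ on $E$. Constants $c,C>0$ may change from line to line. All vector fields are smooth.

Let $X=(X_1,\dots,X_k)$ be vector fields on a closed hypersurface $\Gamma\subset\mathbb R^d$. Each $X_j$ is a *bracket of length one*, and the length of $[A,B]$ is the sum of the lengths of $A$ and $B$. Let $\mathcal D_r(X;x)\subset T_x\Gamma$ be the span of the values at $x$ of all brackets of length at most $r$, and set
$$
\operatorname{step}(X)=\inf\{r\ge1:\ \mathcal D_r(X;x)=T_x\Gamma\ \text{for all }x\in\Gamma\}\in\mathbb N\cup\{\infty\}.
$$
Since $[fA,gB]=fg[A,B]+f(Ag)B-g(Bf)A$, the spaces $\mathcal D_r$ are unchanged when $X$ is multiplied by a smooth invertible $k\times k$ matrix function. We call this *frame invariance*.

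Let $N(k,r)$ be the dimension of the free nilpotent Lie algebra of step $r$ on $k$ generators. By Witt's formula [20],
$$
N(k,r)=\sum_{l=1}^r\frac1l\sum_{p\mid l}\mu(p)\,k^{l/p},\qquad\text{in particular}\quad N(k,2)=\frac{k(k+1)}2,
$$
where $\mu$ is the Möbius function. Finally, let $\Pi(x)$ be the orthogonal projection of $\mathbb R^d$ onto $T_x\Gamma$, and put
$$
d_\Gamma=\begin{cases}d-1&\text{if $\Gamma$ is parallelizable, that is, $T\Gamma$ is trivial},\\ d&\text{otherwise.}\end{cases}
$$

### 2.2. Neural networks

A *network* is a scalar feed-forward network with $\tanh$ activation, of any size. We use only two properties. Networks are smooth, and they approximate any function in $C^3(\mathbb R^d)$, together with its derivatives up to order three, uniformly on compact sets [21, Theorem 4.1].

### 2.3. Elliptic interface problems

Let $\Omega$ and $\Omega_1$ be smooth bounded domains in $\mathbb R^d$ with $\overline\Omega_1\subset\Omega$. Put $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline\Omega_1$, and let $\nu$ be the outward unit normal of $\Omega_1$. For a pair $u=(u_1,u_2)$ consider
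$$
\begin{aligned}
\mathcal L_iu_i:=-\nabla\cdot(a_i\nabla u_i)+b_iu_i&=f_i&&\text{in }\Omega_i,\ i=1,2,\\
\mathcal Nu:=a_2\partial_\nu u_2-a_1\partial_\nu u_1&=\psi&&\text{on }\Gamma,\\
u_2-u_1&=\varphi&&\text{on }\Gamma,\\
u_2&=g&&\text{on }\partial\Omega.
\end{aligned}\tag{2.1}
$$
We assume $a_i,b_i\in C^\infty(\overline\Omega_i)$, with $a_i>0$ and $b_i\ge0$ on $\overline\Omega_i$. As in [2], the data satisfy $f_i\in C^{0,1}$, $\psi\in C^{1,1}$ and $\varphi,g\in C^{2,1}$. The solution is denoted by $u^*$, and
$$
\|u\|_s=\|u_1\|_{s,\Omega_1}+\|u_2\|_{s,\Omega_2}.
$$

## 3. Gradient-enhanced neural network methods for elliptic interface problems

For $E=\Gamma$ and $E=\partial\Omega$, fix a finite list $\mathcal A_E$ of differential operators on $E$ of order at most two, with smooth coefficients. We require that the list contain the identity and that some linear combination of its members be elliptic of order two. Then
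$$
\|v\|_{2,E}\le C\|\mathcal A_Ev\|_{0,E}.\tag{3.1}
$$
The list $(1,D_E,D_E^2)$ of [2] qualifies, because the sum of its pure second derivatives is elliptic. So does $(1,\Delta_E)$, where $\Delta_E$ is the Laplace–Beltrami operator. Thus one additional scalar term suffices for each Dirichlet-type condition.

The flux already contains one derivative of the network. To keep all residuals of order at most two, we may apply only first-order operators to it. Fix vector fields $X=(X_1,\dots,X_k)$ and smooth functions $c_j$ on $\Gamma$, and set
$$
\mathcal Pv=(v,\ X_1v+c_1v,\ \dots,\ X_kv+c_kv).
$$
We call $k$ the *number of flux derivatives*. The expected loss is
$$
\begin{aligned}
\mathrm{Loss}(u)={}&\sum_{i=1}^2\|\mathcal L_iu_i-f_i\|_{0,\Omega_i}^2+\|\mathcal A_{\partial\Omega}(u_2-g)\|_{0,\partial\Omega}^2\\
&+\|\mathcal A_\Gamma(u_2-u_1-\varphi)\|_{0,\Gamma}^2+\|\mathcal P(\mathcal Nu-\psi)\|_{0,\Gamma}^2 .
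\end{aligned}\tag{3.2}
$$
Fixed positive weights in front of the five terms would change only the constants below. We call the loss **$H^s$-stable** if there is a constant $C$ such that
$$
\|u-u^*\|_s^2\le C\,\mathrm{Loss}(u)
$$
for all data and all pairs of networks.

For a sampling parameter $m\ge3$, put $h=(\log m/m)^{1/d}$. Let $\mathrm{Loss}^{\rm PINN}_m$ be obtained from (3.2) by replacing each integral with an average over sample points. The Lipschitz regularized loss is
$$
\mathrm{Loss}_m(u)=\mathrm{Loss}_m^{\rm PINN}(u)+h^2R(u),
$$
$$
R(u)=\sum_{i=1}^2[\mathcal L_iu_i]_{\Omega_i}^2+[\mathcal A_{\partial\Omega}u_2]_{\partial\Omega}^2+[\mathcal A_\Gamma(u_2-u_1)]_\Gamma^2+[\mathcal P\mathcal Nu]_\Gamma^2 .
$$
This is the regularizer of [2] with a different weight.

**Remark 1.** Our lower bounds concern fixed first-order operators with smooth coefficients, as in [2]. They do not concern nonlocal penalties, higher derivatives of the flux, or directions drawn anew at each sample point.

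## 4. Main results

The following two assumptions are needed only for the convergence rates.

**Assumption 4.1 (Sampling).** On each $E\in\{\Omega_1,\Omega_2,\Gamma,\partial\Omega\}$ the points are iid, with a fixed density bounded above and away from zero. Their number is at least $Kh^{-\dim E}\log m$, where $K$ is a sufficiently large constant depending only on the geometry and the densities.

Thus $Km$ points suffice in each subdomain, and $Km^{(d-1)/d}(\log m)^{1/d}$ suffice on each surface.

**Assumption 4.2 (Hypothesis space).** The class $\mathcal H_m$ of network pairs contains a pair $\hat u_m$ with $\mathrm{Loss}(\hat u_m)=O(h^2)$ and $R(\hat u_m)=O(1)$.

By Section 2.2, this holds for large enough networks whenever $u_i^*\in C^3(\overline\Omega_i)$.

We begin with the stability criterion, which combines elliptic regularity with classical subelliptic theory.

**Theorem 4.1.** *The loss (3.2) is always $H^{3/2}$-stable. For $3/2<s\le2$, it is $H^s$-stable if and only if*
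$$
\operatorname{step}(X)\le\frac1{s-3/2}.
$$
*In particular, it is $H^2$-stable if and only if the vectors $X_i(x)$ and $[X_i,X_j](x)$ span $T_x\Gamma$ at every $x\in\Gamma$.*

Our principal result determines when this criterion can be met.

**Theorem 4.2.** *Let $\Gamma$ be any interface as in Section 2.3.*

*(a) Let $k,r\ge1$, with $k\ge3$ or $r\le2$. There exist $k$ vector fields on $\Gamma$ of step at most $r$ if and only if $N(k,r)\ge d_\Gamma$.*

*(b) The least number of flux derivatives in an $H^2$-stable loss is*
$$
\kappa(\Gamma)=\left\lceil\frac{\sqrt{8d_\Gamma+1}-1}{2}\right\rceil .
$$

*(c) For $k\ge3$, the largest $s\le2$ for which some loss with $k$ flux derivatives is $H^s$-stable is*
$$
s_k(\Gamma)=\frac32+\frac1{r_k},\qquad r_k=\min\{r\ge2:\ N(k,r)\ge d_\Gamma\}.
$$

The optimal fields that we construct oscillate rapidly. If their number is increased by a factor of about $\sqrt2$, they can be replaced by very simple ones.

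**Theorem 4.3.** *Let $X_j(x)=\Pi(x)(M_jx+y_j)$ for $1\le j\le k$, where all entries of $M_j\in\mathbb R^{d\times d}$ and $y_j\in\mathbb R^d$ are independent standard Gaussian variables. If $k(k+1)\ge4(d-1)$, then the loss is almost surely $H^2$-stable.*

The bracket condition also decides which rate a small empirical loss guarantees.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, and let $r=\operatorname{step}(X)\in[1,\infty]$. The following statements hold with probability one.*

*(a) Every sequence of network pairs with $\mathrm{Loss}_m(u_m)=O(h^2)$ satisfies*
$$
\|u_m-u^*\|_2=O(h^\beta),\qquad \beta=\min\Big\{1,\ \frac12+\frac1r\Big\}.
$$
*Under Assumption 4.2, this applies to minimizers of $\mathrm{Loss}_m$ over $\mathcal H_m$.*

*(b) If $r\ge3$ and the data are zero, there are network pairs with $\mathrm{Loss}_m(u_m)=O(h^2)$ and*
$$
\|u_m-u^*\|_2\ge c\,h^{1-1/(3d+3)}\quad\text{for all large }m.
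$$

**Remark 2.** The bound $O(m^{-1/d})$ on the expected loss in [2, Lemma 6.3] corresponds to an error $O(m^{-1/(2d)})$ for a stable loss. For $r\le2$, part (a) doubles this exponent, up to a logarithm. No better exponent is possible in the worst case, because $O(m)$ values determine a Lipschitz source term only up to an $L^2$ error of order $m^{-1/d}$; compare [7]. Part (b) concerns networks with small loss and makes no claim about exact minimizers.

## 5. Examples

### 5.1. The sphere with its stereographic atlas

Given charts $\xi^{(i)}$ and a partition of unity $\eta_i$, the $j$-th component of the derivative $D_\Gamma v$ in [2] is $\sum_i\partial(\eta_iv)/\partial\xi^{(i)}_j$, where we evaluate all summands at the same point of $\Gamma$. It has the form $X_jv+c_jv$, with
$$
X_j=\sum_i\eta_i\,\frac{\partial}{\partial\xi_j^{(i)}} .
$$
On the unit sphere in $\mathbb R^3$ take the charts $\xi=(x_1,x_2)/(1+x_3)$ and $\xi'=(x_1,x_2)/(1-x_3)=\xi/|\xi|^2$. Take any partition of unity $(\eta,1-\eta)$, so that $0\le\eta\le1$, $\eta=1$ near $\xi=0$, and $\eta=0$ for large $|\xi|$.

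Write $\xi=\rho e$ with $e=(\cos\vartheta,\sin\vartheta)^T$. Then $\partial\xi/\partial\xi'=\rho^2(I-2ee^T)$, and so
$$
\begin{aligned}
\cos\vartheta\,X_1+\sin\vartheta\,X_2&=\alpha\,\partial_\rho,\qquad \alpha=\eta-(1-\eta)\rho^2,\\
-\sin\vartheta\,X_1+\cos\vartheta\,X_2&=\big(\eta+(1-\eta)\rho^2\big)\rho^{-1}\partial_\vartheta .
\end{aligned}
$$
By frame invariance we may replace $X$ by $(\alpha\partial_\rho,\partial_\vartheta)$ away from the poles.

The function $\alpha$ equals one near the origin and is negative for large $\rho$. Choose a zero of $\alpha$ with the largest radius $\rho_0$. Then $\alpha\le0$ on the circle $\rho=\rho_0$, so $\partial_\vartheta\alpha=0$ at this zero. Both $\alpha\partial_\rho$ and $[\partial_\vartheta,\alpha\partial_\rho]=(\partial_\vartheta\alpha)\partial_\rho$ vanish there, and hence $\operatorname{step}(X)\ge3$.

By Theorem 4.1, the loss is not $H^s$-stable for any $s>11/6$, whatever the partition of unity. If $\eta$ is radial, both fields are tangent to the circle $\rho=\rho_0$. The step is then infinite, and stability fails for every $s>3/2$.

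**Remark 3.** The final step of the proof of [2, Theorem 4.1] needs the flux residual $v$ to converge in $H^1(\Gamma)$, and it has available the $L^2$ convergence of $(v,D_\Gamma v)$. By Lemma 6.3, for $d=3$ the corresponding norm inequality can hold only if every component of $\Gamma$ is a torus. The conclusion of that theorem is nevertheless unaffected. Its regularizer keeps $[v]_\Gamma$ bounded, so $v\to0$ in $H^{1/2}(\Gamma)$ by interpolation, and this suffices.

### 5.2. The sphere with two rotation fields

Two derivatives are enough on the same sphere if they are chosen well. Take the pair
$$
X_1=x_2\partial_3-x_3\partial_2,\qquad X_2=x_3\partial_1-x_1\partial_3,
$$
which also appears in [17]. Its bracket is, up to sign, the third rotation field, so the step is two. The gain of half a derivative can be seen directly from the spherical harmonic coefficients $v_{lj}$, $|j|\le l$:
$$
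\|v\|_{0,\Gamma}^2+\|X_1v\|_{0,\Gamma}^2+\|X_2v\|_{0,\Gamma}^2=\sum_{l,j}\big(1+l(l+1)-j^2\big)|v_{lj}|^2\ \ge\ \sum_{l,j}(1+l)|v_{lj}|^2 .
$$

### 5.3. Higher dimensions

The only parallelizable spheres of positive dimension are $S^1$, $S^3$ and $S^7$. For $r=1,\dots,8$, the values of $N(3,r)$ are $3,6,14,32,80,196,508,1318$. For $\Gamma=S^{d-1}$ we obtain the following table.

| $d$ | 3 | 4 | 6 | 7 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Least number $\kappa(\Gamma)$ | 2 | 2 | 3 | 4 | 14 | 45 |
| Random fields in Theorem 4.3 | 3 | 3 | 4 | 5 | 20 | 63 |
| Best exponent $s_3(\Gamma)$ | 2 | 2 | 2 | 11/6 | 5/3 | 13/8 |

The topology of the interface first affects $\kappa$ in $\mathbb R^7$, where an embedded six-torus needs three flux derivatives and a sphere needs four.

## 6. Proofs

### 6.1. Stability

Let $\mathcal G\psi$ denote the solution of (2.1) with $f_i=0$, $\varphi=0$ and $g=0$. We use the standard regularity theory for (2.1); see [22, Chapter 4] and the proof of [2, Lemma 6.4]. The solution map is bounded from $L^2\times H^{1/2}\times H^{3/2}\times H^{3/2}$, the space of data $(f,\psi,\varphi,g)$, to piecewise $H^2$. Moreover, $\mathcal G\psi$ is smooth on each $\overline\Omega_i$ when $\psi$ is smooth.

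**Lemma 6.1.** *Let $u$ be a pair of $H^2$ functions and $3/2\le s\le2$. Then*
$$
\|u\|_s\le C\Big(\sum_i\|\mathcal L_iu_i\|_{0,\Omega_i}+\|u_2\|_{3/2,\partial\Omega}+\|u_2-u_1\|_{3/2,\Gamma}+\|\mathcal Nu\|_{s-3/2,\Gamma}\Big).\tag{6.1}
$$
*If $s>3/2$, then also*
$$
\|\mathcal Nu\|_{s-3/2,\Gamma}\le C\|u\|_s.\tag{6.2}
$$

*Proof.* By the Lax–Milgram theorem, $\mathcal G$ is bounded from $H^{-1/2}(\Gamma)$ to piecewise $H^1$. It is also bounded from $H^{1/2}(\Gamma)$ to piecewise $H^2$. Interpolation gives $\|\mathcal G\psi\|_s\le C\|\psi\|_{s-3/2,\Gamma}$. The pair $u-\mathcal G\mathcal Nu$ has zero flux jump, so its $H^2$ norm is bounded by the remaining terms on the right of (6.1). This proves (6.1). Inequality (6.2) is the trace theorem applied to $\nabla u_i\in H^{s-1}(\Omega_i)$. ∎

The lower bounds use functions concentrated near a point where the brackets fail to span.

**Lemma 6.2.** *Let $\ell$ be an integer with $2\le\ell\le\operatorname{step}(X)$. There are an integer $Q\le\ell n$ and functions $v_\delta\in C^\infty(\Gamma)$, defined for small $\delta>0$, such that*
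$$
\|\mathcal Pv_\delta\|_{0,\Gamma}\le C\delta^{Q/2-1},\qquad[\mathcal Pv_\delta]_\Gamma\le C\delta^{-\ell-1},\qquad\|v_\delta\|_{\sigma,\Gamma}\ge c\,\delta^{Q/2-\ell\sigma}\quad(0\le\sigma\le1).
$$

*Proof.* Choose $x_0$ with $\mathcal D_{\ell-1}(X;x_0)\ne T_{x_0}\Gamma$. We claim that there are coordinates $y$ centered at $x_0$ and integer weights $1\le\omega_1\le\dots\le\omega_n=\ell$ with the following property. Every monomial $y^\alpha$ in the Taylor series of $X_jy_i$ satisfies $\alpha\cdot\omega\ge\omega_i-1$.

For a system whose brackets first span $T_{x_0}\Gamma$ at length $\ell$, this is the existence theorem for privileged coordinates [23]. If all $X_j$ vanish at $x_0$, any coordinates work with all weights equal to $\ell$. Otherwise, say $X_1(x_0)\neq0$, and choose a function $t$ with $t(x_0)=0$ and $X_1t(x_0)=1$. Add to $X$ the local fields $t^{\ell-1}\partial_i$, $1\le i\le n$. Brackets of length less than $\ell$ that contain a new field vanish at $x_0$, whereas
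$$
(\operatorname{ad}X_1)^{\ell-1}(t^{\ell-1}\partial_i)(x_0)=(\ell-1)!\,\partial_i .
$$
The enlarged system therefore first spans at length $\ell$, and its privileged coordinates prove the claim.

Fix a nonzero $\chi\in C_c^\infty(\mathbb R^n)$. Put $z_i=\delta^{-\omega_i}y_i$, $v_\delta(y)=\chi(z)$ and $Q=\sum_i\omega_i$. Then
$$
\delta X_jv_\delta=\sum_i\delta^{1-\omega_i}(X_jy_i)(\delta^{\omega_1}z_1,\dots,\delta^{\omega_n}z_n)\,\partial_i\chi(z).
$$
By the claim and Taylor's formula, the right side is bounded in $C^1$ as a function of $z$, uniformly in $\delta$. The support of $v_\delta$ has measure $O(\delta^Q)$, and each $y$-derivative costs a factor of at most $\delta^{-\ell}$. This gives the first two bounds. The third follows from the scaling identity
$$
\int|\xi_n|^{2\sigma}|\hat v_\delta|^2\,d\xi=\delta^{Q-2\ell\sigma}\int|\xi_n|^{2\sigma}|\hat\chi|^2\,d\xi .\qquad∎
$$

The next lemma is classical; see [12, 13].

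**Lemma 6.3.** *Let $0<\sigma\le1$. The estimate*
$$
\|v\|_{\sigma,\Gamma}\le C\|\mathcal Pv\|_{0,\Gamma},\qquad v\in H^1(\Gamma),\tag{6.3}
$$
*holds if and only if $\operatorname{step}(X)\le1/\sigma$.*

*Proof.* The theorem of Rothschild and Stein [12] states that smooth real vector fields of step at most $r$ satisfy
$$
\|v\|_{1/r,\Gamma}\le C\Big(\|v\|_{0,\Gamma}+\sum_j\|X_jv\|_{0,\Gamma}\Big)
$$
for smooth $v$. It does not require the fields to be independent. Sufficiency follows by density. Conversely, (6.3) and Lemma 6.2 give $\delta^{-\ell\sigma}\le C\delta^{-1}$ for small $\delta$. Hence $\ell\sigma\le1$ for every integer $\ell$ with $2\le\ell\le\operatorname{step}(X)$. ∎

*Proof of Theorem 4.1.* Apply (6.1) to $u-u^*$ and use (3.1). This proves $H^{3/2}$-stability. Together with Lemma 6.3 for $\sigma=s-3/2$, it proves sufficiency.

Conversely, assume $H^s$-stability and take zero data. By Section 2.2, the stability inequality extends to all smooth pairs. For $v\in C^\infty(\Gamma)$, apply it to $\mathcal Gv$, whose loss is $\|\mathcal Pv\|_{0,\Gamma}^2$. With (6.2), this yields (6.3) for $\sigma=s-3/2$. Lemma 6.3 completes the proof. ∎

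### 6.2. Construction of the vector fields

Fix $k\ge3$ and $r\ge2$. Let $V=(T\Gamma)^{\oplus k}$ and let $J^q$ be the vector bundle of $q$-jets of sections of $V$. We write $j^qX$ for the $q$-jet of $X$ and $\pi_q:J^{r-1}\to J^q$ for truncation.

The space $\mathcal D_r(X;x)$ depends only on $j^{r-1}X(x)$. The jets for which it equals $T_x\Gamma$ form an open set $\mathcal R\subset J^{r-1}$. A *formal solution* is a smooth section $F$ of $J^{r-1}$ with values in $\mathcal R$. We seek one of the form $j^{r-1}X$.

For a function $t$ and $z\in V_x$, let $(dt)^qz$ be the $q$-jet at $x$ of $(t-t(x))^q\tilde z/q!$, where $\tilde z$ is any local section with $\tilde z(x)=z$. It lies in the kernel $\mathrm{Sym}^qT^*\Gamma\otimes V$ of $J^q\to J^{q-1}$. The $k$-tuple with $w$ in position $j$ and zeros elsewhere is denoted by $w\mathbf e_j$.

**Lemma 6.4.** *If $k<d_\Gamma\le N(k,r)$, there is a formal solution $F$ such that at least two of the $k$ vectors in $\pi_0F(x)$ are nonzero at every $x$.*

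*Proof.* Let $r'$ be minimal with $N(k,r')\ge d_\Gamma$, so that $2\le r'\le r$. The top layer of the free nilpotent Lie algebra of step $r'$ on $k$ generators is central, and its dimension exceeds $N(k,r')-d_\Gamma$. Take the quotient by a subspace of this layer of dimension $N(k,r')-d_\Gamma$. We obtain a Lie algebra $\mathfrak g$ of dimension $d_\Gamma$, with linearly independent generators $e_1,\dots,e_k$ whose brackets of length at most $r$ span $\mathfrak g$. Let $G$ be a Lie group with this Lie algebra, and let $E_e$ be the left-invariant field of $e\in\mathfrak g$.

The map $x'\mapsto\Pi(x)(x'-x)$ identifies a neighborhood of $x$ in $\Gamma$ with a neighborhood of $0$ in $T_x\Gamma$. It therefore suffices to give $k$ germs of vector fields at $0\in T_x\Gamma$, depending smoothly on $x$, that have the required properties at $0$. Their jets define $F(x)$.

If $\Gamma$ is parallelizable, a trivialization identifies each $T_x\Gamma$ with $\mathfrak g$. We take $E_{e_1},\dots,E_{e_k}$ in exponential coordinates.

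Otherwise $\dim\mathfrak g=d$, and we identify $\mathfrak g$ with $\mathbb R^d$ as a vector space. For each $x$, use the coordinates
$$
\mathbb R\times T_x\Gamma\ni(\zeta,z)\longmapsto\exp(\zeta\nu(x))\exp(z)
$$
near the identity of $G$. The field $\partial_\zeta$ is right-invariant, so it commutes with every $E_e$. Hence the coefficients of $E_e$ do not depend on $\zeta$. Dropping the $\partial_\zeta$ component gives a field $\bar E_e$ near $0\in T_x\Gamma$, which depends smoothly on $x$ and satisfies
$$
[\bar E_e,\bar E_{e'}]=\bar E_{[e,e']},\qquad\bar E_e(0)=\Pi(x)e .
$$
The brackets of $\bar E_{e_1},\dots,\bar E_{e_k}$ of length at most $r$ therefore span $\Pi(x)\mathfrak g=T_x\Gamma$ at $0$. The vectors $\Pi(x)e_j$ span a space of dimension at least $k-1\ge2$. ∎

The following symmetry makes no assumption on the rank of the fields or of their brackets.

**Lemma 6.5.** *In coordinates $(\tau,y)$ near $0\in\mathbb R\times\mathbb R^{n-1}$, let $Z_1=\partial_\tau$ and let $Z_2,\dots,Z_k$ have no $\partial_\tau$ component. Define vector fields on $\mathbb R^{n-1}$ by*
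$$
T_{j,p}(y)=(\partial_\tau^pZ_j)(0,y),\qquad j\ge2,\ p\ge0 .
$$
*Then $\mathcal D_r(Z;0)$ is determined by the real vector spaces $\operatorname{span}_{\mathbb R}\{T_{2,p},\dots,T_{k,p}\}$, $0\le p\le r-1$.*

*Proof.* For $j\ge2$, assign the weight $p+1$ to the field $(\operatorname{ad}Z_1)^pZ_j=\partial_\tau^pZ_j$. Let $L_l$ be the real span of all brackets of these fields with total weight $l$, single fields included. Then $[L_l,L_{l'}]\subset L_{l+l'}$, and the Jacobi identity gives $[Z_1,L_l]\subset L_{l+1}$. By induction, every bracket of length $l$ of $Z$, other than $Z_1$ itself, lies in $L_l$. Conversely, $L_l$ is spanned by brackets of $Z$ of length $l$.

The fields $\partial_\tau^pZ_j$ are tangent to $\{\tau=0\}$, so restriction to this hypersurface commutes with their brackets. Thus $\mathcal D_r(Z;0)$ is spanned by $\partial_\tau$ and the values at $0$ of the brackets of the $T_{j,p}$ of total weight at most $r$. The assertion follows because brackets are multilinear over $\mathbb R$. ∎

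We use this symmetry to construct loops of formal solutions with a prescribed mean.

**Lemma 6.6.** *Let $F$ be a formal solution with $\pi_0F=X$, and let $1\le q\le r-1$. Let $t$ be one of the coordinates of a chart $U$ on which $X_it\ne0$. Let $j\ne i$, and let $w$ be a vector field with compact support in $U$. Then there is a smooth $2\pi$-periodic family of formal solutions $F^\theta$, equal to $F$ outside a compact subset of $U$, and there are sections $z^\theta$ of $V$ such that*
$$
\pi_qF^\theta=\pi_qF+(dt)^qz^\theta,\qquad\frac1{2\pi}\int_0^{2\pi}z^\theta\,d\theta=w\mathbf e_j .\tag{6.4}
$$

*Proof.* Relabel so that $i=1$ and $j=2$. For $x\in U$, let $Y$ be the polynomial $k$-tuple of degree at most $r-1$ that represents $F(x)$ in the chart. All the objects constructed next are germs at $x$ and depend smoothly on $x$. Put
$$
\tau=t-t(x),\qquad Z_1=\frac{Y_1}{Y_1t},\qquad Z_l=Y_l-(Y_lt)Z_1\quad(l\ge2).\tag{6.5}
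$$
Restrict the remaining chart coordinates, centered at $x$, to $\{\tau=0\}$, and extend them as constants along the flow of $Z_1$. This gives coordinates $(\tau,y)$ in which $Z$ has the form of Lemma 6.5. By frame invariance, $\mathcal D_r(Y;x)=\mathcal D_r(Z;x)$.

Write $w(x)=w_0\partial_\tau+W$, where $w_0\in\mathbb R$ and $W$ has no $\partial_\tau$ component. Extend $W$ with constant coefficients in $(\tau,y)$. Regard $T=T_{2,q}+\mathrm iT_{3,q}$ as a complex vector field independent of $\tau$. For $\gamma\in\mathbb C\setminus\{0\}$, define the real tuple $Y^\gamma$ by
$$
Y_2^\gamma+\mathrm iY_3^\gamma=Y_2+\mathrm iY_3+\frac{\tau^q}{q!}\big((\gamma-1)T+W+w_0\partial_\tau\big),\qquad Y_l^\gamma=Y_l\quad(l\ne2,3).\tag{6.6}
$$

Apply (6.5) to $Y^\gamma$. The field $Z_1$ and the coordinates are unchanged, and the term with $w_0$ cancels. The only change in the fields $T_{l,p}$ is that $T$ becomes
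$$
\gamma T+W=\gamma\,(T+W/\gamma).
$$
Multiplying a complex vector field by a nonzero complex number preserves the real span of its real and imaginary parts. Lemma 6.5 therefore gives $\mathcal D_r(Y^\gamma;x)=\mathcal D_r(\tilde Y;x)$, where
$$
\tilde Y_2+\mathrm i\tilde Y_3=Y_2+\mathrm iY_3+\frac{\tau^q}{q!}\frac W\gamma,\qquad\tilde Y_l=Y_l\quad(l\ne2,3).
$$
The $(r-1)$-jet of $\tilde Y$ at $x$ equals $F(x)$ if $w(x)=0$. On $\operatorname{supp}w$ it is within $O(1/|\gamma|)$ of $F(x)$, uniformly in $x$. Since $\mathcal R$ is open, there is $\gamma_0>0$ such that
$$
j^{r-1}Y^\gamma(x)\in\mathcal R\quad\text{whenever}\quad w(x)=0\ \text{ or }\ |\gamma|\ge\gamma_0 .\tag{6.7}
$$

The mean of $e^{\mathrm i\alpha\cos\theta}$ over a period is the Bessel function $J_0(\alpha)$. Choose $\alpha_0>0$ below the first positive zero of $J_0$, with $J_0(\alpha_0)\le1/\gamma_0$. Choose $\alpha\in C_c^\infty(U)$ with $0\le\alpha\le\alpha_0$ and $\alpha=\alpha_0$ on $\operatorname{supp}w$, and set
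$$
\gamma(x,\theta)=\frac{e^{\mathrm i\alpha(x)\cos\theta}}{J_0(\alpha(x))},\qquad F^\theta(x)=j^{r-1}Y^{\gamma}(x)\Big|_{\gamma=\gamma(x,\theta)} .
$$
By (6.7), each $F^\theta$ takes values in $\mathcal R$. It equals $F$ off $\operatorname{supp}\alpha$, and so extends to $\Gamma$. Since $\gamma(x,\cdot)$ has mean one, (6.6) gives (6.4). ∎

**Lemma 6.7.** *If there is a formal solution $F$ such that at least two of the vectors in $\pi_0F(x)$ are nonzero at every $x$, then $\Gamma$ carries $k$ vector fields of step at most $r$.*

*Proof.* We show by induction on $q=0,\dots,r-1$ that there are a formal solution $F$ and a tuple $X$, with at least two nonzero members at every point, such that $\pi_qF=j^qX$. The case $q=0$ is the hypothesis, and the case $q=r-1$ is the conclusion.

Assume $\pi_{q-1}F=j^{q-1}X$. The *defect* $D=j^qX-\pi_qF$ is then a section of $\mathrm{Sym}^qT^*\Gamma\otimes V$.

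We first decompose $D$. Given a point $x_0$ and an index $j$, choose $i\ne j$ with $X_i(x_0)\ne0$. The $q$-th powers of the covectors that do not annihilate $X_i(x_0)$ span $\mathrm{Sym}^qT_{x_0}^*\Gamma$, because a polynomial vanishing on a nonempty open set is zero. Hence there are functions $t$ with $X_it(x_0)\neq0$ whose powers $(dt)^q$ form a frame of $\mathrm{Sym}^qT^*\Gamma$ near $x_0$. By a partition of unity, $D$ is a finite sum of terms $(dt)^qw\mathbf e_j$ as in Lemma 6.6. We may arrange that, for each term, $|X_it|$ is bounded away from zero on the corresponding chart $U$.

We now remove one term. Take $F^\theta$ and $z^\theta$ from Lemma 6.6. Since $z^\theta-w\mathbf e_j$ has mean zero, taking mean-zero primitives $q$ times gives a smooth periodic $H(x,\theta)\in V_x$, supported in a compact subset of $U$, with
$$
\partial_\theta^qH=z^\theta-w\mathbf e_j .
$$
For large $\lambda$, put
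$$
X'(x)=X(x)+\lambda^{-q}H(x,\lambda t(x)),\qquad\tilde F(x)=F^{\lambda t(x)}(x).
$$
Among the derivatives of $X'-X$ of order at most $q$, all terms are $O(1/\lambda)$ except those in which $q$ derivatives fall on the argument $\lambda t$. Therefore
$$
j^qX'=j^qX+(dt)^q\big(z^{\lambda t}-w\mathbf e_j\big)+\varepsilon_\lambda,
$$
where $\varepsilon_\lambda$ is a smooth section of $J^q$ that is uniformly $O(1/\lambda)$.

Fix a smooth linear right inverse $\iota$ of $\pi_q$, and set $F'=\tilde F+\iota\varepsilon_\lambda$. The values $F^\theta(x)$ form a compact subset of the open set $\mathcal R$ that does not depend on $\lambda$. Hence $F'$ is a formal solution for large $\lambda$. By (6.4),
$$
j^qX'-\pi_qF'=D-(dt)^qw\mathbf e_j .
$$
In particular $\pi_{q-1}F'=j^{q-1}X'$. The chosen term has been removed exactly, and the other terms are unchanged.

Finally, $X'\to X$ uniformly as $\lambda\to\infty$. For large $\lambda$, the tuple $X'$ still has two nonzero members everywhere, and the conditions $X_i't\ne0$ for the remaining terms still hold. After finitely many such steps the defect is zero, which completes the induction. ∎

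*Proof of Theorem 4.2.* (a) Suppose that $X$ has step at most $r$. A basis of the free Lie algebra in degrees at most $r$ gives $N(k,r)$ vector fields of which every bracket of length at most $r$ is a linear combination. These fields span each tangent space, so $N(k,r)\ge d-1$. If equality holds, they form a global frame and $\Gamma$ is parallelizable. Hence $N(k,r)\ge d_\Gamma$.

Conversely, let $N(k,r)\ge d_\Gamma$. If $k\ge d_\Gamma$, take a global frame or the projections of the $d$ coordinate vectors, and add zero fields if necessary. If $3\le k<d_\Gamma$, then $r\ge2$, and Lemmas 6.4 and 6.7 apply. The only remaining case is $k=r=2$ and $d_\Gamma=3$, so that $d=3$ or $d=4$. We treat each component of $\Gamma$ separately.

For $d=3$ the result is contained in [17, Section 5.5], and the following is a direct construction. A closed orientable surface is diffeomorphic to $\{z^2=p(x,y)\}\subset\mathbb R^3$, where $0$ is a regular value of the smooth function $p$ and $\{p\ge0\}$ is a closed disk with as many holes as the genus. The fields
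$$
X_1=2z\,\partial_x+p_x\partial_z,\qquad X_2=2z\,\partial_y+p_y\partial_z
$$
are tangent to this surface and independent where $z\ne0$. Where $z=0$ they span $\mathbb R\partial_z$, and $[X_1,X_2]=2(p_x\partial_y-p_y\partial_x)$ supplies the second direction.

For $d=4$, $\Gamma$ is a parallelizable three-manifold. The Lutz–Martinet theorem states that every cooriented plane field on a closed oriented three-manifold is homotopic to a contact structure [24, Chapter 4]. Apply it to the span of two members of a global frame. The resulting contact structure is trivial as a bundle, so it has a global frame $X_1,X_2$. The contact condition says that $[X_1,X_2]$ is everywhere transverse to it.

(b) By Theorem 4.1 and part (a) with $r=2$, an $H^2$-stable loss with $k$ flux derivatives exists exactly when $k(k+1)/2\ge d_\Gamma$.

(c) By Theorem 4.1, the largest stable exponent $s\le2$ for a given $X$ is $3/2+1/\max\{2,\operatorname{step}(X)\}$. By part (a), the least possible value of this maximum is $r_k$. ∎

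### 6.3. Random fields

The argument is a transversality count. Related counts appear in [16] for constant rank and in [25] for $k=n$.

*Proof of Theorem 4.3.* Adding fields cannot increase the step, so we take the least $k$ with $N:=k(k+1)/2\ge2n$. In a chart, a one-jet consists of vectors $X_j\in\mathbb R^n$ and matrices $A_j\in\mathbb R^{n\times n}$, and its brackets are $B_{ij}=A_jX_i-A_iX_j$. Let $\Sigma$ be the algebraic set on which the $X_j$ and $B_{ij}$ fail to span. We show that $\operatorname{codim}\Sigma>n$.

The tuples $(X_j)$ of rank $k-p<n$ have codimension $p(n-k+p)$. Fix such a tuple. After a constant change of frame, $X_1,\dots,X_{k-p}$ are independent and the others vanish. There are $\binom k2-\binom p2$ brackets $B_{ij}$ with $i<j$ and $i\le k-p$. The linear map from the matrices to these brackets is onto: for $i\le k-p$, prescribe $A_jX_i=B_{ij}$ when $j>i$ and $A_jX_i=0$ when $j\le i$.

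The failure of these brackets to span modulo the $X_j$ is thus a condition of codimension at least $\binom k2-\binom p2-(n-k+p)+1$. Adding the two codimensions gives
$$
N-n+1+p\Big(n-k+\frac{p-1}2\Big).
$$
For $n\ge3$ we have $k\le n$, so this is at least $N-n+1>n$. For $n=1,2$ we have $k=n+1$, and the last term is $p(p-3)/2\ge-1$. The total is then at least $2$ and $4$, respectively, and again exceeds $n$.

At each $x$, the linear map from the parameters $(M_j,y_j)$ to one-jets is onto. Indeed, a tangent field, extended to $\mathbb R^d$, has the same one-jet on $\Gamma$ at $x$ as the projection of its affine Taylor polynomial. The pairs of a point and a parameter whose jet lies in $\Sigma$ therefore form a countable union of submanifolds of codimension greater than $n$. Their projection to the parameter space has measure zero. Thus $\operatorname{step}(X)\le2$ almost surely, and Theorem 4.1 applies. ∎

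### 6.4. Convergence rates

Let $|v|_{m,E}^2$ be the average of $|v|^2$ over the sample points in $E$.

**Lemma 6.8.** *Under Assumption 4.1, almost surely for all large $m$, every Lipschitz function $v$ on each of the four sets $E$ satisfies*
$$
\|v\|_{0,E}^2\le C\big(|v|_{m,E}^2+h^2[v]_E^2\big),\qquad|v|_{m,E}^2\le C\big(\|v\|_{0,E}^2+h^2[v]_E^2\big).
$$

*Proof.* Partition $E$ into the Voronoi cells of a maximal $h$-separated subset. Each cell has diameter at most $2h$ and contains the intersection of $E$ with an open ball of radius $h/2$ centered in $E$. Each cell therefore has probability at least $ch^{\dim E}$, and there are at most $Cm$ cells.

The expected number of sample points in a cell is at least $cK\log m$. By Chernoff's inequality, for $K$ large, all cell counts lie between $1/2$ and $3/2$ times their expectations with probability at least $1-Cm^{-2}$. By the Borel–Cantelli lemma, this holds almost surely for all large $m$.

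For $x,x'$ in the same cell, $|v(x)|^2\le2|v(x')|^2+8h^2[v]_E^2$. Average one variable over the cell with respect to the sampling law, and the other over the sample points in the cell. Multiply by the probability of the cell and sum over the cells. The two ways of assigning the variables give the two inequalities. ∎

*Proof of Theorem 4.4.* Apply Lemma 6.8 to the five residuals. The data terms in them are Lipschitz. Hence, almost surely for all large $m$ and all network pairs $u$,
$$
c\big(\mathrm{Loss}_m(u)+h^2\big)\le\mathrm{Loss}(u)+h^2R(u)+h^2\le C\big(\mathrm{Loss}_m(u)+h^2\big).\tag{6.8}
$$

(a) Under Assumption 4.2, (6.8) gives $\mathrm{Loss}_m(\hat u_m)=O(h^2)$, so minimizers obey the same bound.

Now let $\mathrm{Loss}_m(u_m)=O(h^2)$. By (6.8), $\mathrm{Loss}(u_m)=O(h^2)$ and $R(u_m)=O(1)$. If $r\le2$, Theorem 4.1 gives the assertion. If $r>2$, put $v=\mathcal Nu_m-\psi$, which belongs to $H^2(\Gamma)$. Then
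$$
\|\mathcal Pv\|_{0,\Gamma}\le Ch,\qquad\|\mathcal Pv\|_{1,\Gamma}\le C .
$$
Estimate (6.3) holds with $\sigma=1/r$, trivially so if $r=\infty$. It gives $\|v\|_{1/r,\Gamma}\le Ch$.

Apply it also to $Zv$, where $Z$ runs over finitely many fields that span $T\Gamma$. The commutator of $\mathcal P$ and $Z$ has order one, and $\mathcal Pv$ has $v$ as a component. Therefore
$$
\|Zv\|_{1/r,\Gamma}\le C\|\mathcal PZv\|_{0,\Gamma}\le C\|\mathcal Pv\|_{1,\Gamma}\le C,
$$
so that $\|v\|_{1+1/r,\Gamma}\le C$. Interpolation yields
$$
\|v\|_{1/2,\Gamma}\le C\|v\|_{1/r,\Gamma}^{1/2+1/r}\,\|v\|_{1+1/r,\Gamma}^{1/2-1/r}\le Ch^{1/2+1/r}.
$$
The assertion follows from (3.1) and from (6.1) with $s=2$, applied to $u_m-u^*$.

(b) Use Lemma 6.2 with $\ell=3$. Choose $\delta$ so that $\delta^{Q+6}=h^2$, and consider the smooth pair $e_m=\mathcal G(\delta^4v_\delta)$. Then
$$
\mathrm{Loss}(e_m)=\delta^8\|\mathcal Pv_\delta\|_{0,\Gamma}^2\le Ch^2,\qquad R(e_m)=\delta^8[\mathcal Pv_\delta]_\Gamma^2\le C .
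$$
By (6.2) and the bound $Q+6\le3d+3$,
$$
\|e_m\|_2\ge c\,\delta^4\|v_\delta\|_{1/2,\Gamma}\ge c\,\delta^{(Q+5)/2}=c\,h^{1-1/(Q+6)}\ge c\,h^{1-1/(3d+3)} .
$$
Choose a network pair $u_m$ within $h^2$ of $e_m$ in $C^3(\overline\Omega_1)\times C^3(\overline\Omega_2)$. For large $m$ it satisfies the same three bounds, with different constants. Since $u^*=0$, (6.8) completes the proof. ∎

## 7. Summary

We have determined how many derivatives of the flux residual a gradient-enhanced interface loss needs in order to control the $H^2$ error. The number is about $\sqrt{2d}$, and it depends on the interface only through its dimension and whether it is parallelizable. With fewer derivatives, the Lipschitz regularized method still converges in $H^2$, but a small loss no longer guarantees the full rate. The underlying geometric theorem is sharp for every step and every number $k\ge3$ of vector fields.

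Our results leave several questions open. The rotation in Lemma 6.6 needs three fields, so we have not determined the best exponent for two flux derivatives when $d\ge5$. We have not estimated how the stability constants depend on $d$, and they may be large for the oscillating fields of Theorem 4.2. Finally, the effect of the choice of directions on training remains to be studied.
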